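\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{cite}
\newtheorem{problem}{Problem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\pf}[1]{\medskip\noindent\textbf{\textit{Proof of #1.}}}
\newcommand{\epf}{\hfill$\blacksquare$}

\title{\LARGE \bf
A Decidability Dichotomy for Approximate Safe Controller Synthesis in Linear Multi-Agent Systems with $k$-Hop Observation and Finite Bandwidth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines when an algorithm can decide, up to a tolerance, whether a discrete-time linear multi-agent system can be kept safe. The agents have decoupled dynamics, bounded inputs, persistent bounded disturbances, and polyhedral constraints on individual and relative states. Each agent observes the states within $k$ hops and sends $R$ bits per step to each agent in that range. All deterministic causal controllers are allowed, and the state dimension $n_x$ is part of the input. For every fixed connected graph and every fixed finite $R$, including $R=0$, we prove that the problem is decidable with a $1\%$ tolerance on the disturbance bound if and only if $k$ is at least the diameter. Below the diameter, some systems have a safe controller but no computable one. If the agents also observe each other's inputs exactly, the problem is decidable for every graph, every $k\ge1$ and every positive tolerance. In that case, one linear program of exponential size yields a finite-state controller or proves infeasibility. For a fixed graph, $k$ below the diameter, and suitably bounded data, the bandwidth that guarantees decidability at tolerance $\varepsilon$ has exact order $n_x\log(1/\varepsilon)$.
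\end{abstract}

\section{Introduction}

Cooperating vehicles and robots must respect bounds on their own states and on their states relative to one another, although each of them sees only part of the network. Distributed $k$-hop observers enlarge this part \cite{Gasparri,Zaccherini}, and invariant sets turn bounds on the estimation errors into safety guarantees \cite{Blanchini,LiuNCS}. Recently, Liu, Yan, Tian, Yu and Zhong \cite{Liu} combined the two approaches. Their linear matrix inequalities (LMIs) jointly produce $k$-hop observers, local controllers and a robust safety invariant (RSI) set. These conditions are sufficient only, so an infeasible LMI does not tell the designer whether a safe controller exists. One would like a complete method, which either finds a controller or proves that the available communication is inadequate. For a single linear system, such methods exist once a small tolerance is granted \cite{Rungger}.

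Decentralized control of linear systems is known to be difficult because inputs can be used to signal. Nonlinear controllers can outperform linear ones \cite{Witsenhausen}, also under bounded noise \cite{Grover}, and a discretized version of Witsenhausen's problem is NP-complete \cite{Papadimitriou}; see \cite{Blondel} for a survey. Convexity is recovered for partially nested information \cite{HoChu}, which gives computable relaxations of constrained problems \cite{LinBitar}. For unconstrained linear-quadratic control, $k$-hop feedback is nearly optimal under suitable regularity and growth conditions \cite{Shin}. None of these results says whether a complete method for safety exists.

In parallel, distributed synthesis is known to be undecidable for finite-state systems \cite{Peterson,Pnueli}. The undecidable architectures are those with an information fork \cite{Finkbeiner}. Tiling problems can be encoded in games with imperfect information \cite{Berwanger}, some winnable safety games have no computable winning strategy \cite{Janin}, and decentralized decision problems for discrete-event systems are undecidable even over finite decision alphabets \cite{Yin}. These proofs use discrete actions and specifications given by automata or logical formulas. They do not transfer directly to linear agents with convex constraints, where an agent may play an average of discrete actions and may pass information through its state. To our knowledge, undecidability that survives a fixed tolerance has not been shown for such systems with unrestricted controllers.

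This paper settles the question for agents subject to persistent bounded disturbances, with deterministic controllers and no bound on the state dimension. Its contributions are the following.
\begin{enumerate}
\item For every connected graph, every $k\ge1$ below its diameter and every finite bandwidth, safe synthesis is undecidable even with a $1\%$ tolerance. This holds for heterogeneous agents with $A_i^3=0$, box constraints, and bounds on coordinates of relative states. The tiling game in the proof follows the finite-state tradition. The new step is to make symmetric linear constraints force discrete decisions while preventing the agents from disclosing them.

\item If inputs are observed exactly, or the bandwidth is large enough, or $k$ is at least the diameter, a linear program (LP) with horizon $T$ gives the largest tolerable disturbance bound up to an explicit $O(1/T)$ error. It also gives a finite-state observer and controller.

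\item For a fixed graph, $k$ below its diameter, and data of magnitude $O(1/\varepsilon)$, the bandwidth that guarantees decidability at tolerance $\varepsilon$ is $\Theta(n_x\log(1/\varepsilon))$ bits per message.
\end{enumerate}

\section{PRELIMINARIES AND PROBLEM FORMULATION}

We write $\mathbb N=\{0,1,\ldots\}$, and $\|\cdot\|$ denotes the infinity norm or the matrix norm it induces. The unit vectors of $\mathbb Z^2$ are $e_1,e_2$, and $\mathbb Z_5$ is the group of integers modulo $5$. We set $\sgn(0)=1$. Logarithms have base $2$.

\subsection{Graph-Theoretic Preliminaries}

Let $\mathcal G$ be a connected undirected graph on $\mathcal V=\{1,\ldots,N\}$, with distance $d(\cdot,\cdot)$ and diameter $\diam(\mathcal G)$. For an integer $k\ge1$, let
\[
\mathcal V_i:=\{p\in\mathcal V\mid d(i,p)\le k\}.
\]

\subsection{Multi-Agent System}

Agent $i$ has state $x_i\in\mathbb R^{n_x}$, input $u_i\in\mathbb R^{n_u}$ with $n_u\ge1$, and dynamics
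\begin{equation}
x_i(t+1)=A_ix_i(t)+B_iu_i(t)+w_i(t),\quad x_i(0)=0.
\label{eq:dyn}
\end{equation}
The stacked vectors are $x,u,w$, and $A,B$ are the corresponding block-diagonal matrices. The input constraint is $\|u\|\le1$. The safe set $\mathcal X$ is a bounded polytope defined by individual constraints $C_ix_i\le\mathbf 1$ and finitely many relative-state constraints
\begin{equation}
|c^\top(x_i-x_p)|\le b,\qquad p\in\mathcal V_i,\quad b>0.
\label{eq:rel}
\end{equation}
All data are rational. A positive integer $M$ is a \emph{scale} of the system if $\|A\|,\|B\|\le M$ and
\[
\{x\mid\|x\|\le1/M\}\subseteq\mathcal X\subseteq\{x\mid\|x\|\le M\}.
\]
A least scale can be computed from the data.

This model differs from that of \cite{Liu} in two ways. The uncertainty is a persistent disturbance instead of an unknown initial state, and a pair of agents may share several constraints \eqref{eq:rel}.

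\subsection{Observation and Control}

We grant each agent an ideal $k$-hop observer: at time $t$, agent $i$ sees $x_p(t)$ exactly for all $p\in\mathcal V_i$.

\begin{definition}
Under \emph{bandwidth $R\in\mathbb N$}, each agent $i$ sends at every time $t$ one message from $\{0,1\}^R$ to each $p\in\mathcal V_i\setminus\{i\}$. Messages to different agents may differ, and they arrive at time $t+1$. Under \emph{bandwidth $\infty$}, messages are arbitrary. Under \emph{input sharing}, there are no messages, but at time $t\ge1$ agent $i$ also sees $u_p(t-1)$ for all $p\in\mathcal V_i$.
\end{definition}

A \emph{controller} gives the input and messages of each agent as arbitrary deterministic functions of everything that agent has seen. It therefore includes any observer or input predictor. It is \emph{finite-state} if each agent has a finite memory, and its input, messages and next memory value are time-invariant functions of its memory and current observations. It is \emph{computable} if an algorithm maps each rational history of observations to the messages and to a rational input.

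A controller is \emph{$\rho$-safe} if $x(t)\in\mathcal X$ and $\|u(t)\|\le1$ for all $t$, whenever $\|w(t)\|\le\rho$ for all $t$. For a safe finite-state controller, the reachable states of the plant, memories and messages form an RSI set of the closed loop. The \emph{safety margin} $\rho^*$ is the supremum of the levels $\rho\ge0$ for which a $\rho$-safe controller exists.

\begin{remark}
\label{rem:scaling}
A controller can be \emph{scaled} by $\Lambda>0$: divide the observed states and inputs by $\Lambda$, run the controller, and multiply its inputs by $\Lambda$. The new trajectory under $\Lambda w$ is $\Lambda$ times the old trajectory under $w$. Scaling by a rational number preserves bandwidth, finite memory and computability.
\end{remark}

\subsection{Problem Formulation}

\begin{problem}
\label{prob}
Let $\varepsilon\in(0,1)$ be a rational tolerance. Given a system and an information pattern, answer \emph{yes} or \emph{no}. The answer yes is allowed only if a $(1-\varepsilon)$-safe controller exists. The answer no is allowed only if no $1$-safe controller exists.
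\end{problem}

At least one answer is always allowed, and both are allowed near the boundary of feasibility. The problem is \emph{decidable} on a class of instances if some algorithm halts with an allowed answer on every instance of the class.

\section{UNDECIDABILITY UNDER FINITE BANDWIDTH}
\label{sec:hard}

Throughout this section, $1\le k<\diam(\mathcal G)$. Fix integers $\beta\ge1$ and $L\ge0$, and put
\begin{equation}
R:=\beta L,\quad q:=2^\beta,\quad
\varepsilon_\beta:=\frac{0.04}{q^2},\quad
\eta:=\frac{\varepsilon_\beta}{100}.
\label{eq:param}
\end{equation}
The choice $\beta=1$ covers every bandwidth and gives $\varepsilon_1=0.01$. Larger $\beta$ is needed only for Theorem~\ref{thm:main}c).

\subsection{Tilings and Symbols}

A \emph{tile set} is a finite nonempty set $\mathcal W$ with two relations $H_1,H_2\subseteq\mathcal W^2$. A \emph{tiling} is a map $f:\mathbb Z^2\to\mathcal W$ with $(f(z),f(z+e_l))\in H_l$ for all $z$ and $l=1,2$. It is \emph{periodic} if it is periodic in both coordinates. We use three classical facts.
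\begin{itemize}
\item[(F1)] Existence of a tiling is undecidable \cite{Berger}.
\item[(F2)] No algorithm halts on all tile sets, accepts all those with a periodic tiling, and rejects all those with no tiling \cite{Gurevich}.
\item[(F3)] Some tile set has a tiling but no computable tiling \cite{Myers}.
\end{itemize}

Two agents will receive private commands that move two points in $\mathbb Z^2$. While the points stay close, the agents must name matching tiles.

\begin{definition}
\label{def:symbols}
The set of \emph{commands} is $\mathcal M:=\{\star,0,\pm e_1,\pm e_2\}$, where $\star$ means restart. A \emph{symbol} is either $\bot$ or a triple $(m,c,\tau)\in\mathcal M\times\mathbb Z_5^2\times\mathcal W$ with $c=0$ if $m=\star$.
\begin{itemize}
\item A symbol \emph{fits} $m$ if it is a triple with first entry $m$, or if it is $\bot$ and $m\ne\star$.
\item A triple $(m',c',\tau')$ \emph{follows} $(m,c,\tau)$ in two cases: when $m'=\star$, and when $m'\ne\star$, $c'=c+m'$, and $\tau'=\tau$ if $m'=0$. The symbol $\bot$ follows nothing.
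\item An ordered pair of symbols is \emph{near} if both are triples $(m_\nu,c_\nu,\tau_\nu)$, $\nu=1,2$, both or neither of $m_1,m_2$ equal $\star$, and $c_2-c_1\in\{-1,0,1\}^2$ modulo $5$.
\item A near pair \emph{clashes} if $c_2=c_1$ and $\tau_1\ne\tau_2$, or if $c_2=c_1+e_l$ and $(\tau_1,\tau_2)\notin H_l$ for some $l$.
\end{itemize}
\end{definition}

To encode commands linearly, choose six distinct rows $\omega_m\in\{\pm1\}^8$ of a Hadamard matrix and let $\lambda_m(g):=\omega_m^\top g/8$. For $m\ne m'$, each vector $\omega_m\pm\omega_{m'}$ has exactly four nonzero entries. Hence
\begin{equation}
|\lambda_m(g)|+|\lambda_{m'}(g)|\le1\quad\text{if }\|g\|\le1.
\label{eq:had}
\end{equation}

\subsection{Roles of the Agents}

Choose two \emph{players} $p_1,p_2$ with $d(p_1,p_2)=k+1$, and a \emph{mediator} $p_0$ in the interior of a shortest path between them. The mediator sees both players, and the players do not see each other. For $\nu\in\{1,2\}$, write $\bar\nu:=3-\nu$.

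\begin{definition}
\emph{Team} $\nu$ is $\mathcal T_\nu:=\{i\mid\mathcal V_i\subseteq\mathcal V_{p_\nu}\}$. Its set $\mathcal E_\nu$ of \emph{entry links} consists of the pairs $\ell=(p,i)$ with \emph{head} $i\in\mathcal T_\nu$ and \emph{tail} $p\in\mathcal V_i\setminus\mathcal T_\nu$. For each entry link, fix a \emph{witness} in the nonempty set $\mathcal V_p\setminus\mathcal V_{p_\nu}$.
\end{definition}

We have $p_\nu\in\mathcal T_\nu$. The teams are disjoint, since a common member $i$ would give $p_1\in\mathcal V_i\subseteq\mathcal V_{p_2}$. Hence $\mathcal E_1$ and $\mathcal E_2$ are disjoint.

\subsection{The System Associated with a Tile Set}

We describe a system $\mathcal S(\mathcal W)$ one coordinate at a time. Each state coordinate has its own disturbance entry $w$, whose bound at level $1$ is called its \emph{radius}. Dividing each coordinate by its radius gives the form \eqref{eq:dyn}. Below, $\nu,\kappa\in\{1,2\}$, $\alpha$ ranges over the symbols, and $\ell$ ranges over $\mathcal E_1\cup\mathcal E_2$. A superscript $+$ denotes the next value.

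\emph{Sources} have radius $1$, and their next value is their disturbance entry. Player $p_\nu$ holds sources $r_\nu\in\mathbb R$ and $g_\nu\in\mathbb R^8$. The witness of $\ell$ holds a source $\theta_\ell\in\mathbb R^L$. The \emph{opposite} player $p_{\bar\nu}$ holds scalar sources $\chi_{\nu\kappa},\chi'_{\nu\kappa}$. We abbreviate
\[
\zeta_{\nu\kappa}:=\tfrac12(\chi_{\nu\kappa}-\chi'_{\nu\kappa}),\qquad
\xi_{\nu\kappa}:=\tfrac12(\chi_{\nu\kappa}+\chi'_{\nu\kappa}),
\]
so that $|\zeta_{\nu\kappa}|+|\xi_{\nu\kappa}|\le1$ at level $1$.

\emph{Inputs.} Player $p_\nu$ has inputs $a_{\nu\alpha}$ and $\hat\zeta_{\nu\kappa}$. The head of $\ell$ has an input $\hat\theta_\ell\in\mathbb R^L$. The mediator has inputs $s_0$ and $s_{\nu\alpha\kappa}$.

\emph{Signals} are held by the mediator. They are $y_0^+=s_0+w$, of radius $0.49$, and $y_{\nu\alpha\kappa}^+=s_{\nu\alpha\kappa}+w$, of radius $0.99$.

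\emph{Registers} have radius $\eta$. For each quantity $v$ among $a_{\nu\alpha}$, $\zeta_{\nu\kappa}$ and the entries of $\theta_\ell$, the agent that holds $v$ has a register $v^-$ with $v^-(t+1)=v(t)+w(t)$.

We want to impose the following \emph{tests} on $(x(t),u(t))$:
\begin{align}
|s_{\nu\alpha\kappa}|+|a_{\nu\alpha}-r_\nu|&\le1,\tag{T1}\\
|s_{\nu\alpha\kappa}|+|\xi_{\nu\kappa}|&\le3/2,\tag{T2}\\
|\hat\zeta_{\nu\kappa}-\zeta^-_{\nu\kappa}|&\le3/4,\tag{T3}\\
\|\hat\theta_\ell-\theta^-_\ell\|&\le1/q,\tag{T4}\\
|\lambda_m(g_\nu)|+|a_{\nu\alpha}|&\le3/2,\tag{T5}\\
|a^-_{1\alpha_1}|+|a^-_{2\alpha_2}|+|a_{\nu\alpha}|&\le2,\tag{T6}\\
|a_{1\alpha_1}|+|a_{2\alpha_2}|&\le1,\tag{T7}\\
|s_0|+|a_{1\alpha_1}|+|a_{2\alpha_2}|&\le2.\tag{T8}
\end{align}
Tests (T1)--(T4) are imposed for all indices. Test (T5) is imposed when $\alpha$ does not fit $m$. Test (T6) is imposed when $(\alpha_1,\alpha_2)$ is near and $\alpha$ does not follow $\alpha_\nu$. Test (T7) is imposed for clashing pairs, and (T8) for near pairs.

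The tests are not yet of the form \eqref{eq:rel}. Expanding the absolute values turns them into finitely many inequalities
\begin{equation}
|\varphi_i+\varphi_p+\varphi_j|\le b,\qquad b\le2,
\label{eq:test}
\end{equation}
where each $\varphi$ is a linear form, possibly zero, in the sources, registers and inputs of one agent. For (T4), the triple $(i,p,j)$ is the witness, tail and head of $\ell$. For the other tests it is $(p_1,p_0,p_2)$. In all cases $i,j\in\mathcal V_p$. The absolute values of the coefficients sum to at most $2$ in each of $\varphi_i,\varphi_j$, and to at most $1$ in $\varphi_p$.

\emph{Ports} have radius $3.1$. For each inequality \eqref{eq:test}, give agent $p$ a new input $\psi$, and add ports $o_1$ at $i$, $o_2,o_3$ at $p$, and $o_4$ at $j$, with
\begin{equation}
\begin{aligned}
o_1^+&=\varphi_i+w,&\quad o_2^+&=2\psi+w,\\
o_3^+&=2\psi+\varphi_p+w,&\quad o_4^+&=-\varphi_j+w.
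\end{aligned}
\label{eq:ports}
\end{equation}
The safe set requires, for each such quadruple,
\begin{equation}
|o_1-o_2|\le6.2+10\eta,\quad |o_3-o_4|\le6.2+b+10\eta,
\label{eq:portcon}
\end{equation}
and it bounds every coordinate by $10$ in absolute value. There are no other state constraints.

Ports $o_1,o_2$ occupy the same index in the state vectors of their agents, and so do $o_3,o_4$. Every other coordinate has its own index. At an index that an agent does not use, its state is a pure disturbance of radius $1$. Input vectors are padded with entries that have no effect. Thus \eqref{eq:portcon} has the form \eqref{eq:rel} with $c$ a coordinate vector, and
\begin{equation}
n_x=n_0+4L(|\mathcal E_1|+|\mathcal E_2|)\le n_0+4N^2L,
\label{eq:dim}
\end{equation}
where $n_0$ depends only on $\mathcal W$. The matrices $A_i$ only feed sources into registers, and sources and registers into ports, so $A_i^3=0$. After division by the radii, $10/\eta=1000/\varepsilon_\beta$ is a scale. The system is computable from $\mathcal W$, $\beta$ and $L$.

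\begin{lemma}
\label{lem:yes}
If $\mathcal W$ has a tiling, then $\mathcal S(\mathcal W)$ has a $1$-safe controller under bandwidth $R$. If it has a periodic tiling, the controller can be taken finite-state. For every $\mathcal W$, there is a $1$-safe controller under bandwidth $R+2$.
\end{lemma}

All proofs are given in the Appendix. We now turn to the converse of the first assertion.

\subsection{From a Safe Controller to a Tiling}

In this subsection, suppose that $\mathcal S(\mathcal W)$ has a $(1-\varepsilon_\beta)$-safe controller under bandwidth $R$, and scale it by $\Lambda:=1/(1-\varepsilon_\beta)$. Under disturbances of level $1$, the scaled controller satisfies all state and input constraints with their bounds multiplied by $\Lambda$.

A \emph{history of length $t$} is a sequence $w(0),\ldots,w(t-1)$ of level $1$. It determines all states, inputs and sent messages up to and including time $t$. The next disturbance may therefore be chosen as a function of $u(t)$. A step from $t$ to $t+1$ is \emph{clean} if $w(t)$ sets every port to zero and vanishes on all registers and unused coordinates.

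\begin{lemma}
\label{lem:tests}
Along every history, all tests hold with their right-hand sides increased by $15\varepsilon_\beta=0.6/q^2\le0.15$. Every history can be extended by a clean step.
\end{lemma}

Call a symbol $\alpha$ \emph{active} for player $\nu$ at time $t$ if $|a_{\nu\alpha}(t)|>0.84$. The tests are symmetric and convex, so none of them forces an active symbol. The next lemma obtains one from a counting argument. The mediator may have to pass the values $\zeta_{\nu\kappa}$ to $p_\nu$, and (T1) lets it do so only through the signals of an active symbol.

\begin{lemma}
\label{lem:commit}
In every history of length $t\ge1$ with $r_\nu(t)=1$ and $\xi_{\bar\nu1}(t)=\xi_{\bar\nu2}(t)=1$, player $\nu$ has an active symbol at time $t$.
\end{lemma}

It remains to prevent the players from learning each other's commands. A \emph{route} is a sequence of commands $m(1),m(2),\ldots$ in which $m(t)=\star$ exactly for $t=1$. Its position is $z(t):=\sum_{s=2}^tm(s)$. Two routes $m_1,m_2$ are \emph{compatible} if their positions satisfy $\|z_1(t)-z_2(t)\|\le1$ for all $t$.

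\begin{definition}
The \emph{nominal run} of two routes is the trajectory with the following properties. At each $t\ge1$, $g_\nu(t)=\omega_{m_\nu(t)}$ and all other sources equal $1$. The disturbance $w(0)$ vanishes outside the sources. Every later step is clean and sets all signals to zero.
\end{definition}

Fix an order on the symbols, and let $\alpha_\nu(t)$ be the first active symbol of player $\nu$ at time $t$.

\begin{lemma}
\label{lem:run}
For compatible routes, the nominal run is produced by a disturbance of level $1$, and the following hold for all $t\ge1$.

\textbf{a)} $\alpha_\nu(t)=(m_\nu(t),\,z_\nu(t)\bmod5,\,\tau_\nu(t))$ for some tile $\tau_\nu(t)$, and $\tau_\nu(t)=\tau_\nu(t-1)$ if $m_\nu(t)=0$.

\textbf{b)} The pair $(\alpha_1(t),\alpha_2(t))$ is near and does not clash.

\textbf{c)} The symbol $\alpha_\nu(t)$ is unchanged if $m_{\bar\nu}$ is replaced by another route compatible with $m_\nu$.
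\end{lemma}

Part c) holds because the disturbance erases the signals and ports, while the sources $\theta_\ell$ use up the whole capacity of the entry links. Each player must therefore choose its tile from its own route alone.

\begin{theorem}
\label{thm:reduction}
If $\mathcal S(\mathcal W)$ has a $(1-\varepsilon_\beta)$-safe controller under bandwidth $R=\beta L$, then $\mathcal W$ has a tiling. If the controller is computable, then $\mathcal W$ has a computable tiling.
\end{theorem}

\subsection{Consequences for Synthesis}

\begin{theorem}
\label{thm:undecidable}
Fix a connected graph $\mathcal G$, an integer $1\le k<\diam(\mathcal G)$ and a bandwidth $R\in\mathbb N$. Consider systems of arbitrary dimension with $A_i^3=0$, symmetric box constraints on individual states, and constraints \eqref{eq:rel} on single coordinates.

\textbf{a)} No algorithm halts on all these systems, accepts all those with a finite-state $1$-safe controller, and rejects all those with no $0.99$-safe controller.

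\textbf{b)} One of these systems has a $1$-safe controller but no computable $0.99$-safe controller.

\textbf{c)} If the bandwidth is allowed to vary, no algorithm computes the least bandwidth that admits a $1$-safe controller, even for systems for which it is known to be finite.
\end{theorem}

Part a) applies to any synthesis method that always terminates and reports success only when a safe controller exists, whether it uses LMIs, invariant sets or abstractions. Every such method fails on some system for which a finite-state controller has $1\%$ of margin to spare. Since the constraints are symmetric, $1/\rho^*$ is also the optimal worst-case peak of a linear output under unit-peak disturbances. Taking a path with $N=3$, $k=1$ and $R=0$ shows that this value cannot be approximated to arbitrary accuracy for three control stations and a plant with finite impulse response.

\section{COMPLETE SYNTHESIS WITH SUFFICIENT COMMUNICATION}

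The reduction relies on a disturbance that hides the input of an agent from its neighbors. This section shows that synthesis becomes possible once that information is available.

\subsection{A Finite-Horizon Linear Program}

Let $h_{ij}:=\max\{1,\lceil d(i,j)/k\rceil\}$. This is the number of steps needed for $w_j(t)$ to influence what agent $i$ knows.

\begin{definition}
\label{def:lp}
For an integer $T\ge1$, let $\sigma=(\sigma(0),\ldots,\sigma(T-1))$ range over $\{\pm1\}^{Nn_xT}$. The program $\mathrm{LP}_T$ maximizes $\rho\ge0$ over $\rho$ and vectors $U(t,\sigma)$, $Z(t,\sigma)$, subject to $Z(0,\sigma)=0$ and, for $0\le t<T$,
\begin{gather}
Z(t+1,\sigma)=AZ(t,\sigma)+BU(t,\sigma)+\rho\,\sigma(t),\label{eq:lp1}\\
Z(t+1,\sigma)\in\mathcal X,\qquad\|U(t,\sigma)\|\le1,\label{eq:lp2}\\
U_i(t,\sigma)=U_i(t,\sigma').\label{eq:lp3}
\end{gather}
Constraint \eqref{eq:lp3} is imposed whenever $\sigma_j(s)=\sigma'_j(s)$ for all $j$ and all $s\le t-h_{ij}$. The optimal value is denoted by $\rho_T$.
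\end{definition}

The program is feasible with $\rho=0$, and $\rho_T\le M$ by \eqref{eq:lp2}. Its size is exponential in $Nn_xT$.

\begin{theorem}
\label{thm:lp}
Let $M$ be a scale of the system, let $T\ge1$, and put
\[
R_T:=(N+1)\,n_x\lceil\log(16MT+1)\rceil.
\]
Suppose that the agents share inputs, or that $R_T\le R\le\infty$, or that $k\ge\diam(\mathcal G)$. Then
\begin{equation}
\rho_T-\frac{2M^2}{T}\le\rho^*\le\rho_T.
\label{eq:sandwich}
\end{equation}
If the left-hand side is positive, a finite-state controller that is safe at that level can be constructed from a solution of $\mathrm{LP}_T$. In particular, input sharing and unlimited bandwidth give the same margin $\lim_{T\to\infty}\rho_T$.
\end{theorem}

The controller averages $T$ staggered copies of the finite-horizon policy. Its observer relays rounded values of a virtual disturbance, which absorbs the state of each expiring copy. Three ingredients come from earlier work: the parametrization by disturbances under nested information \cite{HoChu,LinBitar}, the treatment of a residual as a further disturbance \cite{SLS}, and the encoding of messages in low-order digits of shared inputs \cite{Bismut,Sandell}.

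\begin{remark}
The proof of Theorem~\ref{thm:lp} works for every bounded rational polytope $\mathcal X$ with the origin in its interior. With $k=1$, it therefore covers the exchange of states and inputs between 1-hop neighbors together with constraints between remote agents, which is the combination studied in \cite{Liu}.
\end{remark}

\subsection{The Decidability Boundary}

Theorems~\ref{thm:reduction}--\ref{thm:lp} together determine when Problem~\ref{prob} can be solved.

\begin{theorem}
\label{thm:main}
Fix a connected graph $\mathcal G$, an integer $k\ge1$ and a rational $\varepsilon\in(0,0.01]$. The dimensions $n_x,n_u$ are part of the input.

\textbf{a)} For every fixed $R\in\mathbb N$, Problem~\ref{prob} under bandwidth $R$ is decidable if and only if $k\ge\diam(\mathcal G)$.

\textbf{b)} Under input sharing or unlimited bandwidth, Problem~\ref{prob} is decidable.

\textbf{c)} Let $k<\diam(\mathcal G)$, let $R\in\mathbb N$ be part of the input, and consider systems with a scale $M\le1000/\varepsilon$. Problem~\ref{prob} is decidable on the class of instances with
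\[
R\ge10(N+1)\,n_x\log(1/\varepsilon),
\]
and undecidable on the class of instances with
\[
R\ge\frac{n_x\log(1/\varepsilon)}{45N^2}.
\]

In each decidable case, a yes answer comes with a finite-state $(1-\varepsilon)$-safe controller.
\end{theorem}

Up to factors that depend only on $N$, a complete method thus requires messages long enough to describe the state of one agent to accuracy $\varepsilon$.

\section{CASE STUDY}

Consider the five-agent graph of \cite{Liu}, with edges $\{1,2\}$, $\{2,3\}$, $\{3,4\}$, $\{2,5\}$ and $\{3,5\}$. Its diameter is $3$.

For $k=2$, only agents $1$ and $4$ fail to see each other. Take $(p_1,p_0,p_2)=(1,2,4)$. The teams are $\{1\}$ and $\{4\}$. Each has three entry links, with tails $2$, $3$ and $5$ and with the opposite player as witness. By Theorem~\ref{thm:undecidable}, this single unobserved pair makes synthesis undecidable at every fixed bandwidth.

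For $k=1$, take $(p_1,p_0,p_2)=(1,2,3)$. Now $\mathcal T_2=\{3,4,5\}$, with entry links $(2,3)$ and $(2,5)$ and witness $1$. This case shows why teams are needed. If the link $(2,5)$ were left free, the commands of agent $1$ could reach agent $3$ through agent $5$.

For $k=3$, or for any $k$ with input sharing, Theorem~\ref{thm:lp} determines the safety margin to any accuracy. These statements concern the class of all systems on this graph. They do not prevent a particular system, such as the numerical example of \cite{Liu}, from being solved.

\section{CONCLUSION}

For linear agents with persistent bounded disturbances and polyhedral constraints, approximate safe synthesis at a fixed finite bandwidth is decidable exactly when every agent observes the whole network. Exact input sharing makes it decidable on every connected graph, and so does a bandwidth of order $n_x\log(1/\varepsilon)$ for a fixed graph and bounded data. The negative results use heterogeneous agents whose dimension grows with the tile set, and the tolerance of $1\%$ was not optimized. We do not know whether the safety margin can be approximated within some larger constant factor.

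\section*{APPENDIX}

\pf{Lemma~\ref{lem:yes}}
Let $f$ be a tiling.

\emph{The controller.} Let $m_\nu(t)$ be the first command, in a fixed order, that maximizes $|\lambda_m(g_\nu(t))|$. By \eqref{eq:had}, every other command $m$ has $|\lambda_m(g_\nu(t))|\le1/2$. Player $\nu$ keeps a position $z_\nu\in\mathbb Z^2$ and chooses a symbol $\alpha_\nu(t)$ as follows.
\begin{itemize}
\item If $m_\nu(t)=\star$, it resets $z_\nu$ to $0$.
\item If $m_\nu(t)\ne\star$, $t\ge1$, and the pair of symbols chosen at time $t-1$ was near, it adds $m_\nu(t)$ to $z_\nu$.
\end{itemize}
In these two cases it chooses $(m_\nu(t),z_\nu\bmod5,f(z_\nu))$. Otherwise it chooses $\bot$.

The mediator sees $g_1$ and $g_2$, so it can track both symbols. It sets $s_0(t)=0$ if the current pair is near, and $s_0(t)=1$ otherwise. Since $y_0$ has radius $0.49$, both players recover $s_0(t)$ from $y_0(t+1)$. The rule above is therefore implementable.

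Set $a_{\nu\alpha}(t)=r_\nu(t)$ for $\alpha=\alpha_\nu(t)$, and $a_{\nu\alpha}(t)=0$ for the other symbols. Set $s_{\nu\alpha\kappa}(t)=\sgn\zeta_{\nu\kappa}(t)$ if $\alpha=\alpha_\nu(t)$ and $|\zeta_{\nu\kappa}(t)|>1/2$, and set it to $0$ otherwise. Set
\[
\hat\zeta_{\nu\kappa}(t+1)=\tfrac14\sgn y_{\nu\alpha\kappa}(t+1),\qquad\alpha=\alpha_\nu(t).
\]
Divide $[-1,1]$ into $q$ equal intervals. For each entry of $\theta_\ell(t)$, the tail of $\ell$ sends the index of an interval containing it. This takes $\beta L=R$ bits. The head uses the midpoints as $\hat\theta_\ell(t+1)$. At time $0$, all estimates are zero.

\emph{Near pairs.} We claim that $\|z_2-z_1\|\le1$ whenever the chosen pair is near. This is clear if both commands are $\star$. Otherwise neither is $\star$, and the previous pair was near because the current symbols are not $\bot$. By induction, each entry of $z_2-z_1$ now lies in $[-3,3]$. It is congruent to $-1$, $0$ or $1$ modulo $5$, which proves the claim. For a near pair, $c_2-c_1$ thus determines $z_2-z_1$. Since $f$ is a tiling, the chosen pair never clashes.

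\emph{The tests.} First ignore the disturbances in the registers. In (T1), one term is zero and the other is at most $1$. In (T2), $s_{\nu\alpha\kappa}\ne0$ implies $|\xi_{\nu\kappa}|<1/2$. In (T3), either the estimated value exceeds $1/2$ in modulus and the estimate has the correct sign, or the error is at most $1/2+1/4$. Test (T4) holds by the choice of midpoints. In (T5), the chosen symbol fits $m_\nu(t)$, so either $a_{\nu\alpha}=0$ or $|\lambda_m(g_\nu)|\le1/2$. In each of (T6)--(T8), all terms are at most $1$ and at least one is zero. Indeed, after a near pair each chosen symbol follows its predecessor, chosen pairs do not clash, and $s_0=0$ when the chosen pair is near.

Each inequality \eqref{eq:test} contains at most two registers. With their disturbances included, it therefore holds with $b+2\eta$ in place of $b$, and $|\varphi_i|\le2+2\eta$.

\emph{The ports.} The middle agent $p$ knows $\varphi_i$ at time $t$. For (T4), this form involves only the state of the witness. For the other tests, the mediator sees the state of $p_1$ and can reproduce the inputs $a_{1\alpha}$ and $\hat\zeta_{1\kappa}$. Let $\psi$ be the point of $[-1,1]$ nearest to $\varphi_i/2$. Then $|\varphi_i-2\psi|\le2\eta$ and $|2\psi+\varphi_p+\varphi_j|\le b+4\eta$. By \eqref{eq:ports}, the constraints \eqref{eq:portcon} hold at time $t+1$. All inputs lie in $[-1,1]$ and all state coordinates are at most $6.1$ in modulus, so the controller is $1$-safe.

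If $f$ is periodic, positions need only be stored modulo a common multiple of $5$ and the periods. The controller is then finite-state.

\emph{Two more bits.} For arbitrary $\mathcal W$, set all inputs $a$ and $s$ to zero. The mediator appends the signs of $\zeta_{\nu1}(t)$ and $\zeta_{\nu2}(t)$ to its message to $p_\nu$, which uses $\hat\zeta_{\nu\kappa}(t+1)=\frac12\sgn\zeta_{\nu\kappa}(t)$. Choose $\hat\theta_\ell$ and $\psi$ as before. All tests again hold up to $2\eta$, and the same argument gives $1$-safety.
\epf

\pf{Lemma~\ref{lem:tests}}
Fix a history of length $t$ and an inequality \eqref{eq:test}. The four disturbance entries in \eqref{eq:ports} can be chosen freely in $[-3.1,3.1]$ without affecting $u(t)$. The scaled constraints \eqref{eq:portcon} at time $t+1$ therefore give
\begin{align*}
|\varphi_i-2\psi|+6.2&\le\Lambda(6.2+10\eta),\\
|2\psi+\varphi_p+\varphi_j|+6.2&\le\Lambda(6.2+b+10\eta).
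\end{align*}
Add these inequalities and use $b\le2$, $\Lambda-1=\Lambda\varepsilon_\beta$ and $\Lambda\le100/99$. This yields
\[
|\varphi_i+\varphi_p+\varphi_j|\le b+\Lambda\varepsilon_\beta(14.4+0.2)\le b+15\varepsilon_\beta.
\]
All sources, registers and inputs are at most $\Lambda+\eta$ in modulus. The undisturbed part of each right-hand side in \eqref{eq:ports} is thus at most $3(\Lambda+\eta)<3.1$ in modulus, and the disturbance can cancel it.
\epf

\medskip
The next two proofs use the following notion. The \emph{view} of team $\nu$ at time $t$ consists of the states of the agents in $\mathcal V_{p_\nu}$ up to time $t$ and the messages sent over $\mathcal E_\nu$ before time $t$. It has three properties.

\emph{(V1) The view at time $t$ determines the inputs of all members of the team at time $t$.} Members see only states in $\mathcal V_{p_\nu}$. They receive messages only over entry links or from other members, and the latter messages are determined by induction on $t$.

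\emph{(V2) After a clean step, the view at time $t+1$ is determined by the view at time $t$, the messages sent over $\mathcal E_\nu$ at time $t$, and the values at time $t+1$ of the signals and of the sources held in $\mathcal V_{p_\nu}$.} Ports and unused coordinates are zero. Since $p_{\bar\nu}\notin\mathcal V_{p_\nu}$, each register held in $\mathcal V_{p_\nu}$ stores either a function of sources held there or an input of $p_\nu$. That input is determined by (V1).

Let $\Theta$ consist of $q$ equally spaced points of $[-1,1]$, including both endpoints. The \emph{secret} of team $\nu$ is the tuple formed by $\zeta_{\nu1}$, $\zeta_{\nu2}$ and $(\theta_\ell)_{\ell\in\mathcal E_\nu}$. Its sources are held outside $\mathcal V_{p_\nu}$. In a history of length $t\ge1$, their values at time $t$ can be changed through $w(t-1)$ without changing any other coordinate of $x(t)$, any earlier quantity, or the view at time $t$.

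\emph{(V3) Suppose two histories of length $t+1$ end with clean steps and give team $\nu$ the same view at time $t+1$. Then their secrets at time $t$ cannot have the values $1$ and $-1$ in the same $\zeta$ entry, or two distinct values from $\Theta$ in the same $\theta$ entry.} By (V1), the estimates at time $t+1$ coincide, and the registers hold the secrets exactly. By Lemma~\ref{lem:tests}, the error in (T3) is at most $0.9<1$. The error in (T4) is at most $1/q+0.6/q^2<1/(q-1)$, whereas distinct points of $\Theta$ are at least $2/(q-1)$ apart.

\pf{Lemma~\ref{lem:commit}}
Suppose player $\nu$ has no active symbol. Modify the secret of team $\nu$ at time $t$ in all ways with $\zeta_{\nu\kappa}\in\{\pm1\}$ and $\theta_\ell\in\Theta^L$. Since $q^L=2^R$, this gives $4\cdot2^{R|\mathcal E_\nu|}$ histories. They share the view at time $t$, so by (V1) player $\nu$ has no active symbol in any of them. The values $r_\nu(t)=\xi_{\bar\nu\kappa}(t)=1$ are also unchanged.

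Apply Lemma~\ref{lem:tests} to each of these histories. For all $\alpha$ and $\kappa$, tests (T1) and (T2) give
\[
|s_{\nu\alpha\kappa}(t)|\le1.15-0.16=0.99,\qquad|s_{\bar\nu\alpha\kappa}(t)|\le0.65.
\]
Also $|s_0(t)|\le\Lambda$, so $s_0(t)$ is within $0.49$ of one of $-0.9$, $0$, $0.9$. We can thus extend each history by a clean step that sets $y_0$ to one of these three values and sets all other signals and all sources to zero.

By (V2), at most $3\cdot2^{R|\mathcal E_\nu|}$ views arise at time $t+1$. Two different secrets therefore give the same view, contrary to (V3).
\epf

\pf{Lemma~\ref{lem:run}}
All tests are used with the slack of Lemma~\ref{lem:tests}.

\emph{Existence and parts a), b).} The nominal history of length $1$ exists by definition. Suppose it exists up to length $t$ and that a), b) hold before time $t$. Consider this history, or any \emph{variant} obtained by changing the sources $\theta_\ell(t)$. We have $r_\nu(t)=\xi_{\nu\kappa}(t)=1$ for all $\nu,\kappa$, so both players have active symbols by Lemma~\ref{lem:commit}. Let $\alpha_1,\alpha_2$ be the first ones.

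Since $\lambda_{m_\nu(t)}(g_\nu(t))=1$ and $1+0.84>1.65$, test (T5) shows that $\alpha_\nu$ fits $m_\nu(t)$. For $t=1$ this gives $\alpha_\nu=(\star,0,\tau)$ for some $\tau$, which is a). For $t\ge2$, the last step was clean, so the registers $a^-$ hold the inputs of time $t-1$. The pair at time $t-1$ was near, and $3\cdot0.84>2.15$. Test (T6) therefore shows that $\alpha_\nu$ follows $\alpha_\nu(t-1)$. In particular $\alpha_\nu\ne\bot$, and a) follows from Definition~\ref{def:symbols}.

By a) and compatibility, $(\alpha_1,\alpha_2)$ is near. It does not clash, by (T7) and $2\cdot0.84>1.15$. This is b). Finally, (T8) and (T2) give
\[
|s_0(t)|\le2.15-1.68=0.47,\qquad|s_{\nu\alpha\kappa}(t)|\le0.65
\]
for all indices. These bounds are below the radii of the signals. Hence the history and each of its variants can be extended by a clean step that sets all signals to zero, with any next values of the sources. In particular, the nominal history of length $t+1$ exists.

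\emph{Part c).} Take two compatible pairs of routes with the same $m_\nu$. By (V1), it suffices to show that team $\nu$ has the same view in the two nominal runs at every time $t\ge1$. Since $g_{\bar\nu}$ is held outside $\mathcal V_{p_\nu}$, the sources held in $\mathcal V_{p_\nu}$ agree in the two runs at all times. The inputs and messages at time $0$ also agree, so the views agree at time $1$.

Suppose they agree at time $t$. For $\theta\in\Theta^{L|\mathcal E_\nu|}$, consider the variant of the first run with $(\theta_\ell(t))_{\ell\in\mathcal E_\nu}=\theta$, and let $\mu(\theta)$ be the tuple of messages sent over $\mathcal E_\nu$ at time $t$. Define $\mu'(\theta)$ in the same way for the second run. Extend all these variants by clean steps that set all signals and sources to zero. By (V2), any two of them with equal message tuples give equal views at time $t+1$. By (V3), each of the equalities $\mu(\theta)=\mu(\theta')$ and $\mu(\theta)=\mu'(\theta')$ then implies $\theta=\theta'$.

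The first implication shows that $\mu$ is injective. Its domain and the set of all message tuples both have $2^{R|\mathcal E_\nu|}$ elements, so $\mu$ is onto. Hence $\mu'(\mathbf 1)=\mu(\theta)$ for some $\theta$, and the second implication gives $\theta=\mathbf 1$. The two nominal runs thus carry the same messages over $\mathcal E_\nu$ at time $t$. By (V2), their views agree at time $t+1$.
\epf

\pf{Theorem~\ref{thm:reduction}}
For $z\in\mathbb Z^2$, define a route $m^z$ as follows. At even times it moves the first coordinate of its position one unit toward that of $z$. At odd times $t\ge3$ it does the same for the second coordinate. It uses the command $0$ when the coordinate is already correct. Its position at time $t$ is the coordinatewise projection of $z$ onto a box that depends only on $t$. Therefore $m^z$ and $m^{z'}$ are compatible whenever $\|z-z'\|\le1$. From time $2\|z\|+1$ on, the position equals $z$.

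Consider any nominal run of compatible routes with $m_\nu=m^z$. By Lemma~\ref{lem:run}c), the tile $\tau_\nu(t)$ depends only on $\nu$, $z$ and $t$. By Lemma~\ref{lem:run}a), it is constant for $t\ge2\|z\|+1$. Call this constant $f_\nu(z)$. Lemma~\ref{lem:run}b), applied to $(m^z,m^z)$ at a late time, gives $f_1(z)=f_2(z)$. Applied to $(m^z,m^{z+e_l})$, it gives $(f_1(z),f_2(z+e_l))\in H_l$. Hence $f_1$ is a tiling.

If the controller is computable, the nominal run of $(m^z,m^z)$ is rational and can be simulated exactly up to time $2\|z\|+1$. This computes $f_1(z)$.
\epf

\pf{Theorem~\ref{thm:undecidable}}
Take $\beta=1$ and $L=R$. The systems $\mathcal S(\mathcal W)$ belong to the stated class. By Lemma~\ref{lem:yes} and Theorem~\ref{thm:reduction}, an algorithm as in a) would accept $\mathcal S(\mathcal W)$ when $\mathcal W$ has a periodic tiling and reject it when $\mathcal W$ has no tiling. This contradicts (F2). For b), apply the same two results to the tile set in (F3). For c), the least bandwidth of $\mathcal S(\mathcal W)$ is at most $R+2$ by Lemma~\ref{lem:yes}, and it is at most $R$ exactly when $\mathcal W$ has a tiling. Computing it would contradict (F1).
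\epf

\pf{Theorem~\ref{thm:lp}}
\emph{Upper bound.} Under any of the information patterns, the knowledge of agent $i$ at time $t$ is a function of the values $w_j(s)$ with $s\le t-h_{ij}$. This follows by induction on $t$. The new observations of agent $i$ at time $t$ are determined by $w_p(t-1)$ and by the knowledge of $p$ at time $t-1$, for $p\in\mathcal V_i$. For these $p$ we have $h_{ip}=1$ and $h_{ij}\le h_{pj}+1$. Running a $\rho$-safe controller on the disturbances $\rho\sigma$ therefore gives a feasible point of $\mathrm{LP}_T$. Hence $\rho^*\le\rho_T$.

For the lower bound we may assume $\rho_T>2M^2/T$. Fix a rational optimal solution.

\emph{A finite-horizon policy.} Given $v(0),\ldots,v(T-1)$ with $\|v(t)\|\le\rho_T$, let $\sigma$ have independent $\pm1$ entries with mean $v/\rho_T$. The expectations of $U(t,\sigma)$ and $Z(t,\sigma)$ are deterministic functions of $v$. By \eqref{eq:lp1}, they form a trajectory from the origin under the disturbance $v$. By convexity, they satisfy \eqref{eq:lp2}. By \eqref{eq:lp3} and independence, the input of agent $i$ at time $t$ depends only on the $v_j(s)$ with $s\le t-h_{ij}$.

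\emph{Staggered copies.} The agents will generate a sequence $v(0),v(1),\ldots$ with $\|v(t)\|\le\rho_T$. For $s\ge0$, let $\tilde x^s(t)$, $s\le t\le s+T$, and $\tilde u^s(t)$, $s\le t<s+T$, be the states and inputs of the above policy, started from the origin at time $s$ and driven by $v$. For $s<0$, put $\tilde x^s:=\tilde x^0$ and $\tilde u^s:=\tilde u^0$. For $t\ge0$, define
\[
\bar x(t):=\frac1T\sum_{s=t-T}^{t-1}\tilde x^s(t),\qquad
\bar u(t):=\frac1T\sum_{s=t-T+1}^{t}\tilde u^s(t).
\]
Then $\bar x(0)=0$, $\bar x(t)\in\mathcal X$ and $\|\bar u(t)\|\le1$. Since $\tilde x^t(t)=0$,
\begin{equation}
\begin{gathered}
\bar x(t+1)=\pi(t)+v(t),\\
\pi(t):=A\bar x(t)+B\bar u(t)-\tfrac1TA\tilde x^{t-T}(t).
\end{gathered}
\label{eq:avg}
\end{equation}
The vector $\pi(t)$ does not depend on $v(t)$. Taking $v(t)=0$ shows that $\pi(t)\in\mathcal X$. Because $A$ and $B$ are block diagonal, agent $i$ can compute $\bar u_i(t)$ and $\pi_i(t)$ from $\min\{t,T\}$ and the values $v_j(s)$ with $t-T\le s\le t-h_{ij}$.

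\emph{Observer and controller for $R\ge R_T$.} Let $\delta:=1/(8T)$, and let $Q$ round each entry toward zero to the grid $\delta\mathbb Z$. At time $t$, agent $j$ applies $\bar u_j(t)$ and sends $Q(\pi_j(t))$ to the other agents in $\mathcal V_j$. At time $t+1$, every agent in $\mathcal V_j$ computes
\begin{equation}
v_j(t):=Q(x_j(t+1))-Q(\pi_j(t)).
\label{eq:v}
\end{equation}
At each time $t$, agent $i$ also forwards the values $v_j(t-h_{ij})$, $j\in\mathcal V$, whose time index is nonnegative. If $h_{ij}\ge2$, some $p\in\mathcal V_i$ has $h_{pj}=h_{ij}-1$. By induction on $h_{ij}$, agent $i$ therefore knows $v_j(s)$ at time $s+h_{ij}$, as required.

\emph{Safety.} For later use, allow any applied input with $\|u(t)\|\le1$ and $\|u(t)-\bar u(t)\|\le\delta$. Suppose that, for all $t$,
\[
\|w(t)\|\le\rho':=\rho_T-M^2/T-5M\delta.
\]
We show by induction that $\|x(t)-\bar x(t)\|\le2\delta$ and that $\|v(s)\|\le\rho_T$ for $s<t$. Both hold at $t=0$. Given both at time $t$, \eqref{eq:v} yields $\|x(t+1)-\pi(t)-v(t)\|\le2\delta$. Moreover,
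\begin{align*}
x(t+1)-\pi(t)={}&A(x(t)-\bar x(t))+B(u(t)-\bar u(t))\\
&+\tfrac1TA\tilde x^{t-T}(t)+w(t).
\end{align*}
Hence $\|v(t)\|\le2\delta+3M\delta+M^2/T+\rho'\le\rho_T$. By \eqref{eq:avg}, $\|x(t+1)-\bar x(t+1)\|\le2\delta$, which completes the induction.

Since $\mathcal X$ is convex and contains the ball of radius $1/M$, it follows that $x(t)\in(1+2M\delta)\mathcal X$. Scaling the controller by $1/(1+2M\delta)$ makes it safe at the level
\[
\frac{\rho'}{1+2M\delta}\ge\rho'-2M^2\delta\ge\rho_T-\frac{2M^2}{T},
\]
where we used $0<\rho'\le M$.

Each message consists of at most $N+1$ vectors with entries in $\delta\mathbb Z\cap[-M,M]$. This set has $16MT+1$ elements, so $R_T$ bits suffice. Each agent stores a bounded number of such vectors and a counter that stops at a fixed value. The controller is thus finite-state.

\emph{Input sharing.} Agent $i$ sends the same message to all recipients. Regard it as an integer $J$ with $0\le J<2^{R_T}$. Let $g$ be the largest point of $\delta\mathbb Z\cap[-1,1-\delta]$ that does not exceed the first entry of $\bar u_i(t)$. Before the final scaling, replace that entry by $g+\delta J2^{-R_T}$. The new input is admissible and lies within $\delta$ of $\bar u_i(t)$, so the safety argument applies. At time $t+1$, the agents in $\mathcal V_i$ recover $J$ from its remainder modulo $\delta$.

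\emph{The case $k\ge\diam(\mathcal G)$.} Every agent sees all states, so it can simulate the finite-state controllers of all agents and compute their messages itself.
\epf

\pf{Theorem~\ref{thm:main}}
\emph{Decidable cases.} Compute the least scale $M$, take $T=\lceil2M^2/\varepsilon\rceil$, and solve $\mathrm{LP}_T$ exactly. If $\rho_T<1$, no $1$-safe controller exists, and we answer no. If $\rho_T\ge1$ and one of the hypotheses of Theorem~\ref{thm:lp} holds, that theorem gives a finite-state $(1-\varepsilon)$-safe controller, and we answer yes. This proves b) and the sufficiency in a). If $M\le1000/\varepsilon$, then $T\le3M^2/\varepsilon$ and $\varepsilon\le0.01$ give
\[
2(16MT+1)\le98M^3/\varepsilon\le10^{11}\varepsilon^{-4}\le\varepsilon^{-10}.
\]
Hence $R_T\le10(N+1)n_x\log(1/\varepsilon)$, which proves the first half of c).

\emph{Undecidable cases.} A $(1-\varepsilon)$-safe controller is $0.99$-safe, so the necessity in a) follows from Theorem~\ref{thm:undecidable}a).

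For the second half of c), let $\beta$ be the largest integer with $\varepsilon_\beta\ge\varepsilon$. Then $\varepsilon>4^{-\beta}/100$, so $\log(1/\varepsilon)\le9\beta$. Given $\mathcal W$, build $\mathcal S(\mathcal W)$ with $L=n_0$. It has the scale $1000/\varepsilon_\beta\le1000/\varepsilon$. By \eqref{eq:dim}, $n_x\le5N^2L$, and hence
\[
R=\beta L\ge\frac{n_x\log(1/\varepsilon)}{45N^2}.
\]
The instance therefore belongs to the stated class. If $\mathcal W$ has a tiling, Lemma~\ref{lem:yes} shows that only the answer yes is allowed. If it has none, Theorem~\ref{thm:reduction} and $\varepsilon\le\varepsilon_\beta$ show that only the answer no is allowed. An algorithm for this class would contradict (F1).
\epf

\end{document}
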